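# Fourth-Root Regret for Bayesian Dual Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dual control in its textbook form: a linear system with quadratic costs whose input matrix is unknown and drawn from a Gaussian prior. The Bayes-optimal controller is not known explicitly, and existing bounds on Bayesian regret in linear control grow as $\sqrt T$ with the horizon $T$. We determine the true growth rate. For a scalar system it is $T^{1/4}$, and we characterize the leading constant. For a system with $k$ inputs and a stable state matrix $A\neq0$, it is $\sqrt T$, $T^{1/4}$, $\log^2T$ or $\log T$, according as $\operatorname{rank}(A)-k$ is negative, zero, one or larger. One efficient algorithm attains all four rates without knowing the prior or the horizon. The rates follow from upper and lower bounds that have no logarithmic gap and extend to general affine uncertainty about the dynamics.

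## 1 Introduction

The standard example of dual control (Feldbaum, 1960) is the system

$$x_{t+1}=Ax_t+Bu_t+w_t$$

with Gaussian noise and quadratic costs, where $A$ is known and $B$ is drawn from a Gaussian prior. Each action both regulates the state and reveals something about $B$. Versions of this example have been studied in control (Åström and Helmersson, 1986), economics (Prescott, 1972) and Bayesian reinforcement learning (Klenske and Hennig, 2016). Its Bellman equation has no known closed-form solution, even when all variables are scalars.

We ask how much the Bayes-optimal controller loses over $T$ steps relative to a controller that is told $B$. For multi-armed bandits with smooth priors, Lai (1987) showed that the corresponding loss grows as $\log^2T$. For the example above, to our knowledge, even the exponent of $T$ was unknown.

Cassel, Cohen and Koren (2020) give reasons to expect either of two answers. They observed that a full-rank optimal controller turns the system noise into free exploration, which yields polylogarithmic regret. They also constructed nearly degenerate controllers for which $\sqrt T$ regret cannot be avoided. A Gaussian prior gives weight to systems of both kinds, and to all those in between.

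We show that for a scalar system neither answer is correct: the Bayesian regret grows as $T^{1/4}$. More generally, we find the cost of learning at every level of degeneracy. We give an algorithm that pays this cost, and prove that no algorithm pays less on average over the prior.

### 1.1 Setup: Bayesian learning in LQR

States lie in $\mathbb R^d$ and actions in $\mathbb R^k$. The noise terms $w_t\sim\mathcal N(0,I)$ are independent, and $x_1=0$. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$ for known $Q,R\succ0$.

Write $\theta=[A\;\,B]$. Let $J_\theta(K)$ be the long-run average cost of the controller $u=Kx$, let $K_\theta$ be its minimizer, and let $J_\theta=J_\theta(K_\theta)$. An algorithm is any rule, possibly randomized, that selects $u_t$ from the observed history. Its regret, and the *Bayesian regret* of a prior $\pi$, are

$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^Tc_t-TJ_\theta,\qquad \mathrm{BR}_T(\pi)=\inf_{\text{algorithms}}\int R_T(\theta)\,d\pi(\theta).$$

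The algorithms in the infimum may depend on $T$ and $\pi$.

The learner knows that $\theta\in\Theta$. Here $\Theta$ is closed and convex, with nonempty interior in an affine space whose space of directions is $\mathcal V\ne\{0\}$. Densities, balls and volumes refer to this affine space. As in Cassel et al. (2020), the learner has a controller $K_0$ and a number $\nu$ such that $J_\theta(K_0)\le\nu$ for all $\theta\in\Theta$.

Our main case is the **unknown-$B$ model**. In it, $A\ne0$ is known and has spectral radius below one, $B\in\mathbb R^{d\times k}$ is arbitrary, and $K_0=0$. A prior on $B$ is *regular* if its density $\pi(B)$ is continuous, positive and at most $Ce^{-c\|B\|}$. All nondegenerate Gaussian priors are regular.

The restrictions on $A$ are natural. If $A=0$, the optimal action is always zero. If $A$ is a scalar with $|A|\ge1$, then $J_\theta\ge\sqrt{QR}/|B|$, which has infinite prior mean.

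Norms are Euclidean or Frobenius. The positive constants $c,C$ may change between lines. They may depend on the model, the prior and the order $p$ of a moment, but not on $T$, $\theta$ or the algorithm. We write $f_T\asymp g_T$ if $cg_T\le f_T\le Cg_T$ for all large $T$.

### 1.2 Main results

In the unknown-$B$ model, the rate depends on only two integers.

**Theorem 1.** *In the unknown-$B$ model, let $d_A=\operatorname{rank}(A)$. For every regular prior,*

$$\mathrm{BR}_T(\pi)\asymp\begin{cases}\sqrt T,&k>d_A,\\ T^{1/4},&k=d_A,\\ \log^2T,&k=d_A-1,\\ \log T,&k\le d_A-2.\end{cases}$$

*Algorithm 1 (Section 3.1) attains these rates.*

For scalar systems we obtain the leading term.

**Theorem 2.** *There is a universal constant $\kappa\in(0,\infty)$, defined in (9), such that for $d=k=1$, $A=a$ with $0<|a|<1$, and every regular prior,*

$$\lim_{T\to\infty}\frac{\mathrm{BR}_T(\pi)}{T^{1/4}}=\kappa\,\pi(0)\,\frac{\sqrt{|a|QR}}{(1-a^2)^{3/4}}.$$

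Both results rest on bounds for general $\Theta$. For $\Delta=[\Delta_A\;\,\Delta_B]$, define

$$\mu(\theta)=\min_{\Delta\in\mathcal V,\ \|\Delta\|=1}\|\Delta_A+\Delta_BK_\theta\|^2,\qquad \Phi_T(\mu)=\frac{\log(1+\mu\sqrt T)}{\mu},\tag{1}$$

with $\Phi_T(0)=\sqrt T$. The quantity $\mu(\theta)$ measures the exploration that the optimal controller gets for free. In the unknown-$B$ model it equals $\lambda_{\min}(K_\theta K_\theta^\top)$.

**Theorem 3.** *Algorithm 1, which uses neither $T$ nor a prior, satisfies for all $T$ and all $\theta\in\Theta$*

$$R_T(\theta)\le C(1+\|\theta\|)^C\,\Phi_T(\mu(\theta)).$$

The last result shows that the average of this bound cannot be improved.

**Theorem 4.** *Let $\Theta$ be compact, let $K_\theta$ be nonconstant on $\Theta$, and let the density of $\pi$ lie between two positive constants. Suppose that either every $A$ occurring in $\Theta$ is invertible, or $\mathcal V=\{\Delta:\Delta_A=0\}$. Then*

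$$\mathrm{BR}_T(\pi)\asymp\int\Phi_T(\mu(\theta))\,d\pi(\theta).$$

### 1.3 Discussion

The exponent $1/4$ has a simple explanation. In the scalar case $\mu$ is of order $B^2$ near zero. The systems with $|B|\lesssim T^{-1/4}$ have prior mass of order $T^{-1/4}$, and they cost about $\sqrt T$ on average. This is the scale of the hard instance of Cassel et al. (2020). The main work is to show that the remaining systems contribute no more.

Their upper bound $O(\mu^{-2}\log^2T)$ is not enough for this. Even if capped at $\sqrt T$, it integrates to about $T^{3/8}$. We keep their plan, which is to inject noise until the estimated controller passes a non-degeneracy test and to fall back on $K_0$ if the state grows. However, we inject noise of variance only $t^{-1/2}$. This gives accuracy $t^{-1/4}$, which suffices for the test because $\sqrt\mu$ is Lipschitz. The total cost of the test then drops from $\mu^{-2}$ to $\mu^{-1}$.

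Some questions remain. We characterize $\kappa$ as the value of a parameter-free diffusion problem, but have no closed form for it. We obtain leading constants only for scalar systems, and we do not track the dependence on dimension.

### 1.4 Related work

Regret of order $\sqrt T$, up to logarithms, was obtained for LQR by Abbasi-Yadkori and Szepesvári (2011), and efficiently by Cohen et al. (2019) and Mania et al. (2019). Simchowitz and Foster (2020) proved that this is tight when both matrices are unknown. Ouyang et al. (2017) proved a Bayesian bound of the same order for posterior sampling, under compactness and stability assumptions.

The closest work is Cassel et al. (2020), from which we take the free exploration principle, the non-degeneracy test and the abort rule. Jedra and Proutiere (2022) improved its $\log^2T$ to $\log T$, with constants that diverge as $\mu\to0$. Vignola et al. (2026) study polylogarithmic regret in degenerate systems.

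Ziemann and Sandberg (2021, 2022) proved local $\sqrt T$ lower bounds by bounding information in terms of regret, a device we also use. Liu (2026a) classified local minimax regret in affine models. That paper also estimates the closed loop in each phase, and shows that when $A$ is invertible, perturbations invisible in closed loop change the optimal controller. Liu (2026b) classified minimax rates on fixed parameter sets. These worst-case results do not separate the four cases of Theorem 1, since the worst-case regret near $B=0$ has order $\sqrt T$ in all of them.

Carruth (2023) studies multiplicative regret for an unknown scalar input coefficient. A transition resembling $\Phi_T$ appears in pricing with offline data (Bu et al., 2022). Diffusion limits for Bayesian sequential decisions go back to work such as Chernoff and Ray (1965).

## 2 Preliminaries

### 2.1 Linear Quadratic Control

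Let $P=P_\theta$ be the positive definite solution of the Riccati equation. Put $K=K_\theta$, $H=H_\theta=R+B^\top PB$ and $L=L_\theta=A+BK$. We use the following standard facts (Bertsekas, 1995). The optimal cost is $J_\theta=\operatorname{Tr}P$, and

$$K=-H^{-1}B^\top PA,\qquad RK=-B^\top PL,\qquad A=(I+BR^{-1}B^\top P)L.\tag{2}$$

For all $x$ and $u$,

$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-Kx)^\top H(u-Kx).\tag{3}$$

By the implicit function theorem, $P_\theta$ and $K_\theta$ are smooth on the open set of stabilizable systems. The next lemma collects the uniform estimates we need.

**Lemma 5.** *There are $\rho<1$ and $\varepsilon_0>0$ such that the following hold for all $\theta\in\Theta$.*

1. *$Q\preceq P_\theta\preceq\nu I$ and $\|K_\theta\|\le C$. Moreover, $\|(A+BG)^t\|\le C\rho^t$ if $G=K_0$, or if $G=K_{\theta'}$ with $\theta'\in\Theta$ and $\|\theta'-\theta\|\le\varepsilon_0$.*
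2. *The maps $K_\theta$ and $\sqrt{\mu(\theta)}$ are bounded and $C$-Lipschitz on $\Theta$.*
3. *Under the assumptions of Theorem 4, some minimizer $\Delta$ in (1) has directional derivative satisfying $\|DK_\theta[\Delta]\|\ge c-\sqrt{\mu(\theta)}$.*

### 2.2 Regret and action errors

Define the loss

$$\ell_t=(u_t-K_\theta x_t)^\top H_\theta(u_t-K_\theta x_t),\qquad \mathcal L_n(\theta)=\mathbb E_\theta\sum_{t\le n}\ell_t.$$

**Lemma 6.** *For every algorithm and every $\theta\in\Theta$:*

1. *$R_T\le\mathcal L_T$;*
2. *$\mathbb E_\theta\sum_{t\le n}\|x_t\|^2\le C(n+\mathcal L_n)$;*
3. *$R_T\ge(1-C/m)\mathcal L_{T-m}-Cm$ for all integers $m$ with $C<m<T$.*

Both lemmas are proved in Appendix D. We also note that

$$\Phi_T(\mu)=\frac12\int_0^T\frac{dt}{t\mu+\sqrt t},\qquad c\,\Phi_T(\mu)\le\frac{\log(2+\mu\sqrt T)}{\mu+T^{-1/2}}\le C\,\Phi_T(\mu).\tag{4}$$

In particular, $\Phi_T$ is decreasing, and $\Phi_T(\mu/h)\le h\Phi_T(\mu)$ for $h\ge1$.

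## 3 Proofs and Algorithms

We prove the two general bounds first and then specialize them. The supporting lemmas are proved in the appendices.

### 3.1 Upper Bound at Every Level of Degeneracy

The algorithm works in phases of doubling length. In phase $i$ it uses a controller $G_i$ and a noise level $\sigma_i$. Unless it aborts, the dynamics are

$$x_{t+1}=\theta Z_iz_t+w_t,\qquad z_t=\begin{bmatrix}x_t\\ \eta_t\end{bmatrix},\qquad Z_i=\begin{bmatrix}I&0\\G_i&\sigma_iI\end{bmatrix}.$$

The regressors $z_t$ are well conditioned however small $\sigma_i$ is. All the degeneracy sits in the known matrix $Z_i$, which lets us avoid extra logarithmic factors.

> **Algorithm 1**
>
> **Input:** the set $\Theta$, the controller $K_0$, a threshold $\Gamma$.
>
> **Initialize:** $G_0=K_0$ and $\sigma_0=1$.
>
> **For** phase $i=0,1,\dots$, with $n=2^i$:
>
> 1. For $t=n,\dots,2n-1$, draw $\eta_t\sim\mathcal N(0,I_k)$. If $\sum_{s=n}^t\|x_s\|^2\le\Gamma n$, play $u_t=G_ix_t+\sigma_i\eta_t$. Otherwise **abort** and play $u_t=K_0x_t$.
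> 2. Let $V_i=\sum_{t=n}^{2n-1}z_tz_t^\top$. **Accept** the phase if $\operatorname{Tr}V_i\le\Gamma n$ and $V_i\succeq\frac n2I$.
> 3. If the phase is rejected, set $G_{i+1}=K_0$ and $\sigma_{i+1}=(2n)^{-1/4}$, and go to the next phase.
> 4. Compute $\widehat M_i=\big(\sum_{t=n}^{2n-1}x_{t+1}z_t^\top\big)V_i^{-1}$. Minimize $\|\theta'Z_i-\widehat M_i\|$ over $\theta'$ in the affine hull of $\Theta$. Let $\hat\theta_i$ be the Euclidean projection of the minimizer onto $\Theta$.
> 5. Set $G_{i+1}=K_{\hat\theta_i}$. Set $\sigma_{i+1}=(2n)^{-1/4}$ if $\mu(\hat\theta_i)\le(2n)^{-1/2}$, and $\sigma_{i+1}=0$ otherwise.

Each update needs linear algebra, one Riccati equation and one projection. In the unknown-$B$ model the projection does nothing.

For later use we allow any initial state $x_1$. Let $\Lambda=1+\|\theta\|+\|x_1\|$, and write $C_\Lambda$ for any quantity of the form $C\Lambda^C$.

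**Theorem (Theorem 3 restated).** *If $\Gamma$ is a sufficiently large constant depending on $Q,R,\nu,d,k$, then Algorithm 1 satisfies $\mathcal L_T(\theta)\le C_\Lambda\Phi_T(\mu(\theta))$.*

Let $\mathcal F_t$ be generated by $w_1,\dots,w_{t-1}$ and $\eta_1,\dots,\eta_t$. Put

$$\lambda_i=\min_{\Delta\in\mathcal V,\ \|\Delta\|=1}\|\Delta Z_i\|^2.$$

Let $e_i=\|\hat\theta_i-\theta\|$ if phase $i$ is accepted, and $e_i=0$ otherwise. The first lemma says that accepted estimates are accurate, whatever controller produced the data.

**Lemma 7.** *Let $n=2^i$. Then $\lambda_i\ge cn^{-1/2}$, and $\lambda_i\ge\mu(\hat\theta_{i-1})$ if phase $i-1$ was accepted. For every $p\ge2$,*

$$\mathbb E[e_i^p\mid\mathcal F_n]\le C(n\lambda_i)^{-p/2}\le Cn^{-p/4}.$$

The second says that rejections are rare.

**Lemma 8.** *For every $p\ge2$, we have $\sup_t\mathbb E\|x_t\|^p\le C_\Lambda$, and phase $i$ is rejected with probability at most $C_\Lambda2^{-ip}$.*

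**Proof of Theorem 3.** Fix $i\ge1$, and let $n=2^i$ and $\omega_i=\mu(\theta)+n^{-1/2}$. Note that $\omega_i\le C$.

Suppose that phase $i-1$ was accepted, and let $\hat\omega=\mu(\hat\theta_{i-1})+n^{-1/2}$. Since $\sqrt\mu$ is Lipschitz and $\hat\omega\ge n^{-1/2}$,

$$\omega_i\le C(\hat\omega+e_{i-1}^2)\le C\hat\omega\,(1+\sqrt n\,e_{i-1}^2).$$

Lemma 7 gives $1/\lambda_i\le C/\hat\omega$, and step 5 gives $n\sigma_i^2\le2/\hat\omega$. Hence

$$\frac1{\lambda_i}+n\sigma_i^2\le\frac{C(1+\sqrt n\,e_{i-1}^2)}{\omega_i}.$$

If phase $i-1$ was rejected, the left side is at most $C\sqrt n$. Taking expectations and using Lemmas 7 and 8, we obtain

$$\mathbb E\Big[\frac1{\lambda_i}+n\sigma_i^2\Big]\le\frac{C_\Lambda}{\omega_i},\qquad n\,\mathbb Ee_i^2\le C\,\mathbb E\frac1{\lambda_i}\le\frac{C_\Lambda}{\omega_i}.\tag{5}$$

These bounds also hold for $i=0$, where $\lambda_0\ge c$.

If phases $i-1$ and $i$ are both accepted, then $\|G_i-K_\theta\|\le Ce_{i-1}$ and $\operatorname{Tr}V_i\le\Gamma n$. The loss in phase $i$ is then at most $C_\Lambda n(e_{i-1}^2+\sigma_i^2)$.

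In all cases $\ell_t\le C_\Lambda\|z_t\|^2$. By Cauchy–Schwarz and Lemma 8, the event that one of the two phases is rejected therefore contributes at most $C_\Lambda$ to the expected loss.

By (5) and $\omega_{i-1}\ge\omega_i$, the expected loss of phase $i$ is at most

$$\frac{C_\Lambda}{\omega_i}\le2C_\Lambda\int_{n/2}^n\frac{dt}{t\mu(\theta)+\sqrt t}.$$

The same holds trivially for $i=0$. Summing over the phases with $2^i\le T$ and using (4) bounds $\mathcal L_T$. Lemma 6(1) then bounds the regret. ∎

### 3.2 Lower Bound on Average over the Prior

We first bound the average loss on a ball whose radius matches its level of degeneracy.

**Lemma 9.** *Fix $c_1\in(0,1]$. Let $0<r\le1$, let $D\subseteq\Theta$ be a ball of radius $c_1r$, and let $\Delta\in\mathcal V$ have unit norm. Suppose that whenever $h\ge0$ and $\theta,\theta+h\Delta\in D$,*

$$\|\Delta_A+\Delta_BK_\theta\|\le r/c_1,\qquad\|K_{\theta+h\Delta}-K_\theta\|\ge c_1h.\tag{6}$$

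*Then for every algorithm and every $n\ge2$, with $c$ depending on $c_1$,*

$$\frac1{\operatorname{vol}D}\int_D\mathcal L_n(\theta)\,d\theta\ge\frac c{r^2}\log\big(1+(n-1)r^4\big).$$

**Proof of Theorem 4.** The upper bound follows from Theorem 3. For the lower bound, fix a constant $m$ for which Lemma 6(3) gives $R_T\ge\frac12\mathcal L_n-C$, where $n=T-m$.

Let $r(\theta)=(\mu(\theta)+n^{-1/2})^{1/2}$, which is $C$-Lipschitz. Let $\Theta_0=\{\theta:r(\theta)\le r_0\}$ for a small constant $r_0$. Choose a constant $\epsilon\le1$ so small that $r(\theta')/r(\theta)\in[\frac12,2]$ whenever $\|\theta'-\theta\|\le5\epsilon r(\theta)$.

By Vitali's covering lemma, there are disjoint balls with centers $\theta_j\in\Theta_0$ and radii $\epsilon r_j$, where $r_j=r(\theta_j)$, whose fivefold dilates cover $\Theta_0$. The $j$th ball contains a ball $D_j\subseteq\Theta$ of radius $c_1r_j$, for a constant $c_1$. To see this, shrink a fixed ball inside $\Theta$ towards $\theta_j$ and use convexity.

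Take the direction $\Delta$ given by Lemma 5(3) at $\theta_j$. On $D_j$, the first condition in (6) holds because $K_\theta$ is Lipschitz. The second holds for small $r_0$, because $\|DK_{\theta_j}[\Delta]\|\ge c-r_0$ and $DK$ is uniformly continuous on $\Theta$. Here we decrease $c_1$ if necessary.

By (4), on the $j$th dilate we have $\Phi_n(\mu(\theta))\le Cr_j^{-2}\log(1+(n-1)r_j^4)$. That dilate has volume at most $C\operatorname{vol}D_j$. Lemma 9 now gives

$$\int_{\Theta_0}\Phi_n(\mu(\theta))\,d\theta\le C\sum_j\int_{D_j}\mathcal L_n\,d\theta\le C\int_\Theta\mathcal L_n\,d\theta.$$

Outside $\Theta_0$, (4) gives $\Phi_n(\mu(\theta))\le C\log n$. Since $K_\theta$ is nonconstant, its derivative is nonzero at some interior point of $\Theta$. Applying Lemma 9 there, with $r=1$ and small $c_1$, gives $\int_\Theta\mathcal L_n\,d\theta\ge c\log n$.

Combining the two regions yields

$$\mathrm{BR}_T(\pi)\ge c\int\Phi_n(\mu(\theta))\,d\pi-C.$$

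For large $T$ we have $\Phi_n\ge\frac12\Phi_T$, and the integral tends to infinity. This proves the theorem. ∎

### 3.3 Rates for Unknown $B$

We now index systems by $B$ and measure how many of them are nearly degenerate.

**Lemma 10.** *In the unknown-$B$ model, suppose that $k\le d_A$. For $0<s\le1\le\varrho$,*

$$c\,s^{d_A-k+1}\le\operatorname{vol}\{B:\|B\|\le\varrho,\ \mu(B)\le s^2\}\le C\varrho^Cs^{d_A-k+1}.$$

**Proof of Theorem 1.** Apply Theorem 4 to the prior conditioned on $\|B\|\le1$. The controller is nonconstant there by (2), since $A\neq0$. For all other $B$, Lemma 6(3) gives $R_T\ge-C$. Together with Theorem 3, this yields

$$c\int_{\|B\|\le1}\Phi_T(\mu(B))\,dB-C\le\mathrm{BR}_T(\pi)\le C\int\Phi_T(\mu(B))(1+\|B\|)^C\pi(B)\,dB.\tag{7}$$

The right side also bounds $\int\mathcal L_T\,d\pi$ for Algorithm 1.

If $k>d_A$, then $\operatorname{rank}K_B<k$ by (2). Thus $\mu\equiv0$, and both sides of (7) have order $\sqrt T$.

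Otherwise let $\alpha=(d_A-k+1)/2$. By Lemma 10, each of the two measures in (7) gives the set $\{\mu\le y\}$ a mass within constant factors of $\min\{1,y\}^\alpha$. For the measure on the right, this follows by summing over the shells $j-1\le\|B\|<j$. Since $\Phi_T$ is nonnegative and decreasing, both integrals have the order of

$$\int_0^1y^{\alpha-1}\Phi_T(y)\,dy=T^{(1-\alpha)/2}\int_0^{\sqrt T}z^{\alpha-2}\log(1+z)\,dz.$$

This has order $T^{1/4}$ for $\alpha=\frac12$, order $\log^2T$ for $\alpha=1$, and order $\log T$ for $\alpha>1$. ∎

### 3.4 Exact Constant for Scalar Systems

We first define the limiting problem. A learner observes

$$dY_s=\beta v_s\,ds+dW_s,\qquad 0\le s\le1,\tag{8}$$

where $W$ is a Brownian motion and $\beta\in\mathbb R$ is unknown. A *control* $v$ is a progressively measurable functional of $Y$ whose *energy* $\int_0^1v_s^2\,ds$ is bounded by some constant. By Girsanov's theorem (Karatzas and Shreve, 1991), the law of $Y$ has density

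$$\exp\Big(\beta\int v\,dY-\tfrac12\beta^2\int v^2\,ds\Big)$$

with respect to Wiener measure. Define

$$\mathcal R(v,\beta)=\mathbb E_\beta\int_0^1(v_s-\beta)^2ds,\qquad\kappa_M=\inf_v\int_{-M}^M\mathcal R(v,\beta)\,d\beta,\qquad\kappa=\sup_{M>0}\kappa_M.\tag{9}$$

Write $b$ for the scalar $B$. At $b=0$ the Riccati solution is $Q/(1-a^2)$, and $P_b$ is even in $b$. By (2),

$$K_b=-gb+O(|b|^3),\qquad H_b=R+O(b^2),\qquad g=\frac{aQ}{(1-a^2)R}.$$

Put $S=g^2T/(1-a^2)$, and rescale by $b=S^{-1/4}\beta$. Theorem 2 is equivalent to the statement that

$$\frac{\mathrm{BR}_T(\pi)}{R\,\pi(0)\,S^{1/4}}\longrightarrow\kappa\in(0,\infty).\tag{10}$$

The next two lemmas transfer strategies between the two problems. From here on, $o(1)$ refers to $T\to\infty$ with $M$ fixed, and $C,C_\Lambda$ do not depend on $M$.

**Lemma 11.** *The ratio in (10) has limit inferior at least $\kappa$.*

In particular, $\kappa<\infty$ by Theorem 1.

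**Lemma 12.** *For each $M\ge4$ there is a control $v$ with $\int_{-M}^M\mathcal R(v,\beta)\,d\beta\le\kappa+C/M$, and for each $T$ there is a policy with the following property. When it is run for at most $T$ steps from a state $x_1$, its expected loss is at most:*

1. *$R\sqrt S\,\big(\mathcal R(v,\beta)+o(1)(1+x_1^2)\big)$, uniformly over $|\beta|\le M$;*
2. *$C_\Lambda(M^3+\beta^2)\sqrt T$, for every $\beta$.*

**Proof of Theorem 2.** Fix $M\ge4$. Run Algorithm 1 to the end of the phase $i$ for which $\frac12M^{-3}T<2^i\le M^{-3}T$. By Section 3.3, the prior-averaged loss of this stage is at most $CM^{-3/4}T^{1/4}$.

Let $\mathcal E$ be the event that phase $i$ is accepted and its estimate satisfies $|\hat b|\le\frac M2S^{-1/4}$. On $\mathcal E$, switch to the policy of Lemma 12. Otherwise, restart Algorithm 1 from the current state.

Lemmas 7 and 8 with $p=40$, together with Markov's inequality, give

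$$\mathbb P(\mathcal E)\le C\big(M^{3/4}/|\beta|\big)^{40}\quad\text{if }|\beta|>M,\qquad\mathbb P(\mathcal E^c)\le CM^{-10}+o(1)\quad\text{if }|\beta|\le M/4.$$

By Lemma 8, every moment of the state at the switch is bounded by a polynomial in $|b|$. Such polynomials are absorbed by the decay of $\pi$. Using $db=S^{-1/4}d\beta$, we split the prior-averaged loss of the second stage into four parts.

- **$|\beta|\le M$ and $\mathcal E$ holds.** By Lemma 12(1), this contributes at most $(\kappa+C/M+o(1))R\pi(0)S^{1/4}$.

- **$|\beta|>M$ and $\mathcal E$ holds.** By Lemma 12(2) and Cauchy–Schwarz, this contributes at most
$$CT^{1/4}\int_M^\infty(M^3+\beta^2)(M^{3/4}/\beta)^{20}d\beta\le CT^{1/4}/M.$$

- **$|\beta|\le M/4$ and $\mathcal E$ fails.** By Theorem 3, $\Phi_T\le\sqrt T$ and Cauchy–Schwarz, this contributes at most $CT^{1/4}(M^{-4}+o(1))$.

- **$|\beta|>M/4$ and $\mathcal E$ fails.** Here $\mu=K_b^2\ge b^2/C_\Lambda$ by (2). By Theorem 3, this contributes at most
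$$CT^{1/4}\int_{M/4}^\infty\beta^{-2}\log(1+\beta^2)\,d\beta\le CT^{1/4}\frac{\log M}M.$$

Thus the ratio in (10) has limit superior at most $\kappa+CM^{-3/4}$. Letting $M\to\infty$ and using Lemma 11 proves convergence to $\kappa$. Finally, $\kappa>0$ by the lower bound in Theorem 1. ∎

## References

- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
- K. J. Åström and A. Helmersson. Dual control of an integrator with unknown gain. *Computers & Mathematics with Applications*, 1986.
- D. P. Bertsekas. *Dynamic Programming and Optimal Control*. Athena Scientific, 1995.
- J. Bu, D. Simchi-Levi and Y. Xu. Online pricing with offline data: phase transition and inverse square law. *Management Science*, 2022.
- J. Carruth. A bounded regret strategy for linear dynamics with unknown control. arXiv:2311.13365, 2023.
- A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
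- H. Chernoff and S. N. Ray. A Bayes sequential sampling inspection plan. *Annals of Mathematical Statistics*, 1965.
- A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
- A. A. Feldbaum. Dual control theory I. *Avtomatika i Telemekhanika*, 1960.
- Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. AISTATS, 2022.
- I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
- E. D. Klenske and P. Hennig. Dual control for approximate Bayesian reinforcement learning. *JMLR*, 2016.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026a.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026b.
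- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
- Y. Ouyang, M. Gagrani and R. Jain. Control of unknown linear systems with Thompson sampling. Allerton, 2017.
- E. C. Prescott. The multi-period control problem under uncertainty. *Econometrica*, 1972.
- M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- L. Vignola, M. Zeilinger and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- I. Ziemann and H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. L4DC, 2021.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## Appendix A: Algorithm 1 Proofs

### A.1 Proof of Lemma 7

We have

$$\|\Delta Z_i\|^2=\|\Delta_A+\Delta_BG_i\|^2+\sigma_i^2\|\Delta_B\|^2.$$

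After an accepted phase, the first term gives $\lambda_i\ge\mu(\hat\theta_{i-1})$. If $\sigma_i=0$, this exceeds $n^{-1/2}$. If $\sigma_i=n^{-1/4}$, then $\|G_i\|\le C$ implies $\|\Delta Z_i\|^2\ge c\sigma_i^2\|\Delta\|^2$. This proves the bounds on $\lambda_i$.

An accepted phase contains no abort. In such a phase, therefore,

$$\widehat M_i-\theta Z_i=NV_i^{-1},\qquad N=\sum_{t=n}^{2n-1}w_tz_t^\top.$$

If $\theta'$ is the minimizer in step 4, then $(\theta'-\theta)Z_i$ is the orthogonal projection of $NV_i^{-1}$ onto $\mathcal VZ_i$. Projecting onto $\Theta$ does not increase the distance to $\theta$. Hence

$$e_i\le\frac{2\|N\|}{n\sqrt{\lambda_i}}\,\mathbf 1\{\text{accept}\}.$$

For each entry $N_{jl}$ and each real $h$, the variable $\exp(hN_{jl}-\frac{h^2}2\sum_tz_{t,l}^2)$ has conditional mean one given $\mathcal F_n$. On acceptance, $\sum_tz_{t,l}^2\le\Gamma n$. Markov's inequality with $h=\pm s/(\Gamma n)$ gives

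$$\mathbb P(\text{accept},\ |N_{jl}|>s\mid\mathcal F_n)\le2e^{-s^2/(2\Gamma n)}.$$

Since $\lambda_i$ is $\mathcal F_n$-measurable, integrating this tail proves the moment bound. ∎

### A.2 Proof of Lemma 8

Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

*A crude state bound.* Consider the last non-aborted step before time $t$, if there is one. The state at that step has norm at most $\sqrt{\Gamma t}$, and $K_0$ is played afterwards. Whether or not such a step exists, Lemma 5(1) gives

$$\|x_t\|\le C_\Lambda\Big(\sqrt t+\sum_{s<t}\rho^{t-1-s}(\|w_s\|+\|\eta_s\|)\Big).$$

Thus $\|x_t\|_p\le C_\Lambda\sqrt t$ for every $p$.

*A uniform state bound.* Let $\mathcal S_i=\{e_{i-1}\le\varepsilon_0\}$, with $e_{-1}=0$, and let $n=2^i$. Lemma 7 gives $\mathbb P(\mathcal S_i^c)\le Cn^{-p}$ for every $p$.

On $\mathcal S_i$, Lemma 5(1) applies to both $G_i$ and $K_0$, and the phase switches between them at most once. Hence, for $n\le t\le2n$,

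$$\|x_t\|\le C\rho^{t-n}\|x_n\|+C\sum_{s=n}^{t-1}\rho^{t-1-s}\big(\|w_s\|+\sigma_i\|B\|\|\eta_s\|\big),\tag{11}$$

where $C$ does not depend on $\Gamma$. On $\mathcal S_i^c$ we use the crude bound and Cauchy–Schwarz. Together these give

$$\|x_t\|_p\le C\rho^{t-n}\|x_n\|_p+C_\Lambda.$$

Taking $t=2n$ and using the crude bound on $x_n$ shows that $\|x_{2n}\|_p\le C_\Lambda$. This bounds the state at the start of every phase. Substituting back bounds it at all times.

*The trace test.* We may assume that $n\ge\max\{2,\|B\|^4\}$, since smaller $n$ are covered by increasing $C_\Lambda$. Then $\sigma_i\|B\|\le1$. On $\mathcal S_i$, (11) and Young's convolution inequality give

$$\operatorname{Tr}V_i\le C_1\Big(\|x_n\|^2+\sum_{t=n}^{2n-1}\big(\|w_t\|^2+\|\eta_t\|^2\big)\Big),$$

where $C_1$ depends only on $Q,R,\nu,d,k$. Choose $\Gamma\ge C_1(1+2d+2k)$. The trace test can then fail only if $\mathcal S_i$ fails, or $\|x_n\|^2>n$, or a $\chi^2_{n(d+k)}$ variable exceeds twice its mean. Each of these events has probability at most $C_\Lambda n^{-p}$.

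*The eigenvalue test.* Write $z_t=m_t+\zeta_t$, where $\zeta_t=(w_{t-1},\eta_t)$ is a standard Gaussian independent of $\mathcal F_{t-1}$, and $m_t$ is $\mathcal F_{t-1}$-measurable. Then

$$V_i-nI\succeq\sum_{t=n}^{2n-1}\big(\zeta_t\zeta_t^\top-I+m_t\zeta_t^\top+\zeta_tm_t^\top\big).$$

The summands are martingale differences, and each of their moments is at most $C_\Lambda$. Burkholder's inequality gives $\|\sum_tX_t\|_{2p}\le C(\sum_t\|X_t\|_{2p}^2)^{1/2}$ for martingale differences $X_t$. The sum above therefore has $L^{2p}$ norm at most $C_\Lambda\sqrt n$. Its norm exceeds $n/2$ with probability at most $C_\Lambda n^{-p}$. ∎

## Appendix B: Lower Bound Proofs

**Proof of Lemma 9.** Let $\bar{\mathcal L}$ be the average of $\mathcal L_n$ over $D$, which we may assume is finite. Fix $2\le t\le n$ and two systems $\theta$ and $\theta'=\theta+h\Delta$ in $D$. Let KL and TV be the relative entropy and total variation distance between the laws of $(x_1,u_1,\dots,x_t,u_t)$ under these systems.

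We have $\Delta_Ax_s+\Delta_Bu_s=(\Delta_A+\Delta_BK_\theta)x_s+\Delta_B(u_s-K_\theta x_s)$. The chain rule, (6) and Lemma 6(2) therefore give

$$\mathrm{KL}=\frac{h^2}2\,\mathbb E_\theta\sum_{s<t}\|\Delta_Ax_s+\Delta_Bu_s\|^2\le Ch^2\big(tr^2+\mathcal L_n(\theta)\big).\tag{12}$$

Let $\delta\ge ch$ be the largest singular value of $K_\theta-K_{\theta'}$. Given the past, $x_t$ is Gaussian with identity covariance. Hence $\|(K_\theta-K_{\theta'})x_t\|\ge\delta/2$ with probability at least $1/2$. On that event, $u_t$ is at distance at least $\delta/4$ from one of $K_\theta x_t$ and $K_{\theta'}x_t$. Thus

$$\mathbb P_\theta\big(\|u_t-K_\theta x_t\|\ge\tfrac\delta4\big)+\mathbb P_{\theta'}\big(\|u_t-K_{\theta'}x_t\|\ge\tfrac\delta4\big)\ge\tfrac12-\mathrm{TV}.$$

With each loss evaluated in its own system, it follows that

$$\mathbb E_\theta\ell_t+\mathbb E_{\theta'}\ell_t\ge ch^2\big(\tfrac12-\mathrm{TV}\big).\tag{13}$$

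Now take $h^2=c_2/(tr^2+\bar{\mathcal L}+r^{-2})$. Draw $\theta$ uniformly from the ball concentric with $D$ that has half its radius. For a small constant $c_2$, we have $\theta'\in D$, and the average of (12) is at most $1/8$. By the inequalities of Pinsker and Jensen, the average of TV is then at most $1/4$.

The laws of $\theta$ and $\theta'$ both have density at most $C/\operatorname{vol}D$. Averaging (13) therefore shows that the average of $\mathbb E_\theta\ell_t$ over $D$ is at least $ch^2$. Summing over $t$ and writing $y=r^2\bar{\mathcal L}$, we obtain

$$y\ge c\sum_{t=2}^n\frac{r^4}{tr^4+y+1}\ge\frac c3\log\Big(1+\frac{(n-1)r^4}{1+y}\Big)\ge\frac c3\Big(\log\big(1+(n-1)r^4\big)-y\Big).$$

The middle step uses $tr^4+y+1\le3((t-2)r^4+y+1)$ and an integral comparison. Rearranging proves the lemma. ∎

## Appendix C: Scalar Limit Proofs

Let $\xi_1=0$ and $\xi_{t+1}=a\xi_t+w_t$ be the uncontrolled process. This Gaussian autoregression satisfies $T^{-1}\sum_{t\le T}\xi_t^2\to1/(1-a^2)$ in $L^1$, and $\mathbb E\max_{t\le T}\xi_t^2=O(\log T)$. For any actions, Young's inequality gives

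$$\sum_{t\le n}(x_t-\xi_t)^2\le C\Big(x_1^2+b^2\sum_{t\le n}u_t^2\Big).\tag{14}$$

### C.1 Proof of Lemma 11

For each $T$, take an algorithm whose prior-averaged regret is at most $\mathrm{BR}_T(\pi)+1$. By fixing its random seed, we may take it to be deterministic. Fix $M$, and write $\langle X\rangle=\int_{-M}^M\mathbb E_bX\,d\beta$.

Apply Lemma 6(3) with $m=\lceil\log T\rceil$, and put $n=T-m$. All sums below run over $t\le n$. We get

$$\mathrm{BR}_T(\pi)\ge(1-o(1))\,\pi(0)S^{-1/4}\Big\langle\sum\ell_t\Big\rangle-O(\log T).\tag{15}$$

By Theorem 1, $\langle\sum\ell_t\rangle=O(\sqrt T)$. Lemma 6(2) then gives $\langle\sum x_t^2\rangle=O(T)$. Since $K_b^2=O(T^{-1/2})$ for $|\beta|\le M$, we also have $\langle\sum u_t^2\rangle=O(\sqrt T)$.

Put $\bar x_1=1$ and $\bar x_t=x_t$ for $t\ge2$, so that $\bar x_t\ne0$ almost surely. Define

$$v_t=-\frac{S^{1/4}u_t}{g\bar x_t},\qquad\delta_t=\frac{g^2\bar x_t^2}S.$$

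Then $(u_t+gb\bar x_t)^2=\sqrt S\,(v_t-\beta)^2\delta_t$. The expansion of $K_b$ gives $\langle\sum(K_bx_t+gb\bar x_t)^2\rangle=o(1)$. By Minkowski's inequality and $H_b\ge R$,

$$\Big\langle\sum(v_t-\beta)^2\delta_t\Big\rangle\le\frac{\langle\sum\ell_t\rangle}{R\sqrt S}+o(1).\tag{16}$$

We now simulate the algorithm inside (8), extended to all $s\ge0$. At step $t$, hold the control at $v_t$ for a duration $\delta_t$. Multiply the resulting increment of $Y$ by $-\sqrt S/(g\bar x_t)$. Given the past, the product has law $\mathcal N(bu_t,1)$, so we use it as $x_{t+1}-ax_t$. The simulation has exactly the law of the original system, and it does not use $\beta$.

Set the control to zero once $n$ steps are complete or its energy reaches $T$, and restrict it to $[0,1]$. The result is a control in the sense of Section 3.4. Therefore

$$\kappa_M\le\Big\langle\sum(v_t-\beta)^2\delta_t\Big\rangle+M^2\Big\langle\Big(1-\sum\delta_t\Big)_++\mathbf 1\Big\{\sum v_t^2\delta_t\ge T\Big\}\Big\rangle.$$

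By (14), $\langle\sum(x_t-\xi_t)^2\rangle=O(1)$, so $\sum\delta_t\to1$ in measure. Also, $\langle\sum v_t^2\delta_t\rangle=S^{-1/2}\langle\sum u_t^2\rangle=O(1)$. The last term in the display is thus $o(1)$. Combining with (15) and (16), and taking the supremum over $M$, proves the lemma. ∎

### C.2 Proof of Lemma 12

*Bounding the energy.* Take a control with $\int_{-M}^M\mathcal R\,d\beta\le\kappa+1/M$. Set it to zero from the time $\tau$ at which its energy reaches $M^3$. If $\tau<1$ and $|\beta|\le M$, then

$$\int_0^\tau(v_s-\beta)^2ds\ge M^3/2-M^2\ge M^3/4,$$

whereas the loss after $\tau$ is at most $M^2$. The change therefore multiplies $\mathcal R$ by at most $1+4/M$.

*Discretizing.* Under Wiener measure, a square-integrable progressive process is an $L^2$ limit of bounded adapted step processes on dyadic grids. By martingale convergence, and after refining the grids, each value may be taken to depend only on the earlier grid values of $Y$.

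Approximate our control in this way. Set each approximation to zero from the first interval that would take its energy above $M^3+1$. This modification occurs with vanishing probability.

For $|\beta|\le M$, the Girsanov densities converge in probability, and their second moments are at most $e^{M^2(M^3+1)}$. The losses are bounded and also converge in probability. Hence $\int_{-M}^M\mathcal R\,d\beta$ converges.

We thus obtain a control $v$ with values $v_1,\dots,v_N$ on $N$ equal intervals. Its energy is at most $M^3+1$, and $\int_{-M}^M\mathcal R(v,\beta)\,d\beta\le\kappa+C/M$. It does not depend on $T$.

*The policy.* The policy runs $N$ blocks. In block $j$ it plays

$$u_t=-gS^{-1/4}v_j\tilde x_t,$$

and the block ends when its sum of $g^2\tilde x_t^2/S$ reaches $1/N$. Here $\tilde x_t=x_t$, except at the last step of a block, where $\tilde x_t$ is shrunk towards zero so that the sum equals $1/N$ exactly. After the last block, set $\tilde x_t=u_t=0$. For the analysis, let the policy run beyond time $T$. Every block ends almost surely.

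At the end of block $j$, we pass to the control $v$ the increment

$$-gS^{-1/2}\sum_{t\in\text{block }j}\tilde x_t(x_{t+1}-ax_t)=\frac{\beta v_j}N-gS^{-1/2}\sum_{t\in\text{block }j}\tilde x_tw_t.$$

The last term is a stopped martingale with conditionally Gaussian increments and total conditional variance exactly $1/N$. Optional stopping for its bounded complex exponential martingale shows that it has law $\mathcal N(0,1/N)$ given the earlier blocks. The values $v_j$ therefore have the same joint law as under (8). Consequently,

$$\mathbb E\sum_t(u_t+gb\tilde x_t)^2=\sqrt S\,\mathcal R(v,\beta),\qquad\sum_tu_t^2\le\sqrt S\,(M^3+1).\tag{17}$$

*Part 2.* We have $H_b\le C(1+b^2)$ and $|K_b|\le C|b|$, so $\ell_t\le C(1+b^2)(u_t^2+b^2x_t^2)$. The claim follows from (14), (17) and $b^2T\le C\beta^2\sqrt T$.

*Part 1.* Let $|\beta|\le M$. By (14) and (17), $\sum_{t\le T}(x_t-\xi_t)^2\le C(x_1^2+M^5)$. Since $\tilde x_t$ lies between $0$ and $x_t$,

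$$\sum_{t\le T}(x_t-\tilde x_t)^2\le\sum_{t\le T}(x_t^2-\tilde x_t^2)\le N\max_{t\le T}x_t^2+\Big(\sum_{t\le T}x_t^2-\frac T{1-a^2}\Big)_+.$$

The first term on the right covers the case in which the blocks are unfinished at time $T$. The second covers the case in which they are finished. By comparison with $\xi$, the right side has expectation $o(T)(1+x_1^2)$.

Finally, write

$$u_t-K_bx_t=(u_t+gb\tilde x_t)+gb(x_t-\tilde x_t)-(K_b+gb)x_t.$$

The expected sums of squares of the last two terms are $o(\sqrt T)(1+x_1^2)$. Minkowski's inequality, (17) and $H_b=R+o(1)$ give the claim. ∎

## Appendix D: Technical Lemmas

### D.1 Proof of Lemma 5

*Part 1.* This is the strong stability argument of Cohen et al. (2019). Let $G\in\{K_0,K_\theta\}$. Its cost matrix $P(G)$ satisfies

$$P(G)=Q+G^\top RG+(A+BG)^\top P(G)(A+BG),\qquad\operatorname{Tr}P(G)\le\nu.$$

Thus $Q\preceq P(G)\preceq\nu I$, $\|G\|\le C$, and

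$$(A+BG)^\top P(G)(A+BG)\preceq\big(1-\lambda_{\min}(Q)/\nu\big)P(G).$$

So $A+BG$ is a uniform contraction in a norm uniformly equivalent to the Euclidean one. It remains so after any perturbation of norm at most a small constant. To finish, apply this at $\theta'$, noting that $\|A+BK_{\theta'}-L_{\theta'}\|\le C\|\theta-\theta'\|$.

*Part 2.* Let dots denote derivatives in the direction $\Delta$, and put $E=\Delta_A+\Delta_BK$. Differentiating $P=Q+K^\top RK+L^\top PL$ and using (2) gives

$$\dot P=L^\top\dot PL+E^\top PL+L^\top PE.$$

Hence $\|\dot P\|\le C\|E\|$. Differentiating $RK=-B^\top PL$ gives

$$-H\dot K=\Delta_B^\top PL+B^\top(\dot PL+PE).\tag{18}$$

Since $H\succeq c(I+B^\top B)$, both $H^{-1}$ and $H^{-1}B^\top$ are bounded. Thus $\|\dot K\|\le C\|\Delta\|$, and $K_\theta$ is Lipschitz because $\Theta$ is convex. The function $\sqrt\mu$ is then a minimum of uniformly bounded and uniformly Lipschitz functions.

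*Part 3.* On a compact $\Theta$, (18) gives $\|\Delta_B^\top PL\|\le C(\|\dot K\|+\|E\|)$. A minimizer in (1) has $\|E\|=\sqrt\mu$. It therefore suffices to find a minimizer with $\|\Delta_B^\top PL\|+\|E\|\ge c$.

If every $A$ is invertible, then $PL$ has a uniformly bounded inverse by (2). Any minimizer works, because $1=\|\Delta\|\le C(\|\Delta_B\|+\|E\|)$.

If instead $\mathcal V=\{\Delta:\Delta_A=0\}$, let $e$ be a unit eigenvector of $KK^\top$ for its smallest eigenvalue. Then $\Delta_B=ye^\top$ is a minimizer for every unit vector $y$. Since $K_\theta$ is nonconstant, $A\ne0$, and so $\|PL\|\ge c$ by (2). Take $y$ to be a top left singular vector of $PL$. ∎

### D.2 Proof of Lemma 6

Write $x_{t+1}=Lx_t+B(u_t-Kx_t)+w_t$, and note that $\|B(u_t-Kx_t)\|^2\le C\ell_t$. Unrolling this stable recursion proves part 2. It also gives $\mathbb E\|x_{n+1}\|^2\le C(1+\mathcal L_n)$.

In particular, $R_n$ is finite exactly when $\mathcal L_n$ is. In that case, summing (3) gives

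$$R_n=\mathcal L_n-\mathbb E\,x_{n+1}^\top Px_{n+1},$$

which proves part 1.

Let $x^\top P^{(m)}x$ be the optimal noiseless $m$-step cost from $x$. This cost is at most $\nu\|x\|^2$, so the optimal trajectory visits a state of squared norm at most $C\|x\|^2/m$. Switching to $K$ at that state shows that $P\preceq P^{(m)}+(C/m)I$.

By dynamic programming, the expected cost of $m$ noisy steps from $x$ is at least $x^\top P^{(m)}x$. With $n=T-m$, and assuming $R_T<\infty$, we obtain

$$R_T\ge\mathcal L_n-\mathbb E\,x_{n+1}^\top(P-P^{(m)})x_{n+1}-m\nu\ge\mathcal L_n-\frac Cm(1+\mathcal L_n)-m\nu.$$

This proves part 3. ∎

### D.3 Proof of Lemma 10

A linear change of input coordinates alters norms, volumes and $\mu$ by constant factors. We may therefore assume that $R=I$.

*Lower bound.* The map $B\mapsto F=P_BB$ is a diffeomorphism near $B=0$, because its derivative there is multiplication by a positive definite matrix. By (2), $K_B^\top=-A^\top FH_B^{-1}$. Hence $\mu(B)\le s^2$ whenever the last column of $A^\top F$ lies within distance $cs$ of the span of its other $k-1$ columns.

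These columns range over a space of dimension $d_A$. In any fixed neighborhood of zero, the set of such $F$ thus has volume at least $cs^{d_A-k+1}$.

*Upper bound.* We claim that for every unit vector $e\in\mathbb R^k$ and every $s>0$,

$$\operatorname{vol}\{B:\|B\|\le\varrho,\ \|K_B^\top e\|\le s\}\le C\varrho^Cs^{d_A}.\tag{19}$$

This suffices. Indeed, fix an $s$-net of the unit sphere with at most $Cs^{1-k}$ points. If $\mu(B)\le s^2$, then $\|K_B^\top e\|\le Cs$ for some $e$ in the net, and a union bound finishes the proof.

The bound (19) is trivial for $s>c/\varrho$, so assume that $s\le c/\varrho$. Let $\Pi=I-ee^\top$. For $B$ in the set in (19), write $B^0=B\Pi$ and $b=Be$.

A controller $G$ with $\Pi G=G$ has the same closed loop and the same cost in the systems $B$ and $B^0$. By (2), $K_{B^0}$ is such a controller. Moreover, for any $G$ that stabilizes the system $B$, (3) implies

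$$P(G)-P_B=\sum_{t\ge0}\big((A+BG)^t\big)^\top(G-K_B)^\top H_B(G-K_B)(A+BG)^t.\tag{20}$$

First take $G=\Pi K_B$. Then $\|G-K_B\|\le s$, and $A+BG$ is uniformly stable by the argument in D.1. Hence

$$J_{B^0}\le J_B(G)\le J_B+C\varrho^2s^2.$$

Next take $G=K_{B^0}$, for which $P(G)=P_{B^0}$. The left side of (20) now has trace at most $C\varrho^2s^2$. It follows that

$$\|P_{B^0}-P_B\|\le C\varrho^2s^2,\qquad\|K_{B^0}-K_B\|\le C\varrho s,\qquad\|L_{B^0}-L_B\|\le C\varrho^2s.$$

Since $K_B^\top e=-L_B^\top P_Bb$, we conclude that

$$\|L_{B^0}^\top P_{B^0}\,b\|\le C\varrho^3s.$$

The matrix $L_{B^0}^\top P_{B^0}$ depends only on $B^0$. By (2), it has $d_A$ singular values of size at least $c\varrho^{-2}$. For each $B^0$, the admissible vectors $b$ therefore form a set of volume at most $C\varrho^Cs^{d_A}$. Integrating over $B^0$ proves (19). ∎
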